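# One-Sided Taylor Critics for Model-Free RL: Convexity Halves the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor critics require a smooth value function, but optimal value functions develop kinks when noise is absent or constraints bind. What often survives is one side of Taylor's inequality: $Q^*$ is semiconvex under smooth dynamics and concave in convex stochastic control. We show that either property, with no other assumption on the dynamics, roughly halves the dimension in the sample complexity of online model-free reinforcement learning. In dimension $d$ and horizon $H$, average regret $\varepsilon$ is reached in $\widetilde O(H^{(d+7)/2}\varepsilon^{-(d+5)/2})$ episodes if $Q^*$ is semiconvex, and in $\widetilde O(H^{d+3}\varepsilon^{-(d+5)/2})$ episodes if it is semiconcave. Discretization needs order $\varepsilon^{-(d+2)}$. Our lower bounds match the exponent of $\varepsilon$ to within $1/(d+2)$ and $1/2$, respectively, and the exponent of $H$ to within an absolute constant. The sign of the curvature therefore decides the cost of the horizon. Finally, if $Q^*$ is only known to be a convex function plus a concave one, order $\varepsilon^{-(d+2)}$ episodes are necessary, although all three classes have the same order of metric entropy.

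## 1 Introduction

Reinforcement learning (RL) in continuous spaces has to cope with unknown dynamics and with a cost that grows exponentially in the dimension. If the optimal critic $Q^*$ is Lipschitz in $d$ variables, optimistic Q-learning on a partition reaches accuracy $\varepsilon$ in order $\varepsilon^{-(d+2)}$ episodes, with no model of the transitions (Song & Sun, 2019; Sinclair et al., 2019).

Faster rates have come from smoothness. Maran et al. (2024) and Hu & Simchi-Levi (2026) fit local polynomials to smooth Bellman backups. For networked systems, Chikhi et al. (2026) ask only that expected future rewards be smooth. They expand the critic around data-driven centroids and obtain near-stationary policies. Their sufficient condition for stochastic dynamics relies on the noise, and they note that its constants may deteriorate as the noise vanishes. This difficulty is real: without noise, $Q^*$ typically has a kink wherever two future plans tie.

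Control theory identifies what remains. A supremum of smooth functions is semiconvex (Cannarsa & Sinestrari, 2004), and affine dynamics with concave rewards have concave values. When the model is known, these facts underlie max-plus methods (Fleming & McEneaney, 2000; Akian et al., 2008) and dual dynamic programming (Pereira & Pinto, 1991). Such functions can be approximated with order $\varepsilon^{-d/2}$ pieces (Dudley, 1974; Bronshtein, 1976; Gaubert et al., 2011). On the learning side, Liu & Kolarijani (2024) study fitted Q-iteration with max-plus approximators, and Agrawal & Jia (2022) exploit convexity in a scalar policy parameter. To our knowledge, the Lipschitz rate is still the best guarantee for online exploration when only the shape of $Q^*$ is known. A small function class does not by itself give a better one, since even a linear $Q^*$ can require $2^{\Omega(\min\{d,H\})}$ episodes (Wang et al., 2021).

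**Our contribution.** We determine the complexity of this problem up to absolute additive constants in the exponents (Table 1). The algorithms rest on two observations.

First, samples should be grouped by the *slope* of the critic rather than by location. Jensen's inequality turns any group into a valid bound, even if it straddles a kink, and slopes need only be resolved at the square root of the target accuracy. This gives optimism when $Q^*$ is semiconvex.

Second, when $Q^*$ is semiconcave, the same bound is pessimistic. Its error, however, is locally a nonnegative concave function, so it changes by only a factor $1+O(1/H)$ across a suitably shaped cell. Measuring this error restores optimism without exponential growth over the horizon.

**Table 1.** Episodes needed for average regret $\varepsilon$, omitting logarithms and constants. Here $\vartheta=1/(d+2)$.

| Assumption on $Q^*$ | Upper bound | Lower bound |
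|---|---|---|
| Semiconvex | $H^{(d+7)/2}\,\varepsilon^{-(d+5)/2}$ | $H^{(d+1)/2-\vartheta}\,\varepsilon^{-(d+5)/2+\vartheta}$ |
| Semiconcave | $H^{d+3}\,\varepsilon^{-(d+5)/2}$ | $H^{d-1}\,\varepsilon^{-(d+4)/2}$ |
| Sum of the two | $H^{d+O(1)}\,\varepsilon^{-(d+2)}$ † | $H^{d-1}\,\varepsilon^{-(d+2)}$ |

† This is the Lipschitz bound of Song & Sun (2019), which applies to all three rows. The other five entries are proved here.

## 2 Problem Setting

We consider $K$ episodes of an MDP with horizon $H$, an arbitrary state space, and action sets that may depend on the state. Rewards are nonnegative and sum to at most $1$ along every trajectory. The initial states $s_1^k$ form an arbitrary sequence, revealed one at a time. We write $Q_h^*,V_h^*\in[0,1]$ for the optimal values, with $V_{H+1}^*=0$, and make the usual measurability assumptions. The regret is

$$
\mathrm{Reg}_K=\mathbb E\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^H r_h^k\Big).
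$$

Each state–action pair has a known descriptor $x_h(s,a)\in X$, where $X$ is a convex subset of the Euclidean unit ball of $\mathbb R^d$ and contains $0$. The basic case is $x_h(s,a)=(s,a)$.

Fix $L\ge2$. Let $\mathcal F_+$ be the class of $L$-Lipschitz functions $f:X\to[-1,1]$ for which $f+\frac L2|x|^2$ is convex. These *semiconvex* functions obey the lower half of Taylor's inequality and need not be differentiable. The *semiconcave* class is $\mathcal F_-=-\mathcal F_+$.

**Assumption 1 (One-sided regularity).** For a known class $\mathcal F\in\{\mathcal F_+,\mathcal F_-\}$ and a known $\zeta\ge0$, there are $f_1,\dots,f_H\in\mathcal F$ such that
$$|Q_h^*(s,a)-f_h(x_h(s,a))|\le\zeta$$
at every pair reachable from the initial states.

Nothing is assumed about transitions, Bellman backups of other functions, or the values of other policies. Appendix A gives examples.

For a class $\mathcal F$, let $K(\varepsilon;\mathcal F)$ be the least $K$ for which some algorithm guarantees $\mathrm{Reg}_K\le\varepsilon K$ on all instances with $f_h\in\mathcal F$ and $\zeta=0$. Throughout, $C$ and $c$ are positive constants that depend only on $d$ and $L$.

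## 3 One-Sided Taylor Critics

Fix a step and drop $h$. Put $F=|x|^2+f/L$ if $f\in\mathcal F_+$, and $F=|x|^2-f/L$ if $f\in\mathcal F_-$. In both cases $-1\le F\le2$ on $X$, and $F-\frac12|x|^2$ is convex and $2$-Lipschitz there. Extending this difference by infimal convolution with $2|\cdot|$, we may assume that $F$ belongs to

$$
\mathcal C=\big\{\tfrac12|x|^2+g:\ g \text{ is convex and 2-Lipschitz on }\mathbb R^d\big\}.
$$

Members of $\mathcal C$ are $1$-strongly convex. We will bound $F$ from above and from below.

### 3.1 Taylor models and their labels

Fix an accuracy $\delta\in(0,1)$, a function $G\in\mathcal C$ and a point $x\in X$. For a slope $p\in\mathbb R^d$, define

$$
c_G(p)=\min_y\,[G(y)-\langle p,y\rangle],\qquad \Gamma(p)=G(x)-\langle p,x\rangle-c_G(p).
$$

Thus $\Gamma(p)\ge0$ is the error at $x$ of the supporting plane of slope $p$. The function $\Gamma$ is convex. Let $P=\{\Gamma\le\delta\}$, let $z$ be the center of mass of $P$, and put $P_0=P-z$.

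We use the lattice $\omega\mathbb Z^d$ with $\omega=\sqrt\delta/(d+1)^2$. The *scale* $\sigma(v)$ of a lattice point is the largest number $2^r\omega\le4$, with $r\ge0$ an integer, such that some coordinate of $v$ is an integer multiple of $2^r\omega$.

The **label** of $x$ under $G$ is the pair $(v,i)$, where $v$ is a lattice point of largest scale in $z+\frac12P_0$ and $i=\lceil c_G(v)/\delta\rceil$. Ties are broken lexicographically. The associated first-order Taylor model, and the section on which it dominates $G$, are

$$
\ell(y)=\langle v,y\rangle+(i+2)\delta,\qquad S=\{y\in\mathbb R^d:G(y)\le\ell(y)\}.
$$

**Lemma 1 (Labels).** The label exists and $|v|\le5$. Moreover:

(a) $\delta\le\ell(x)-G(x)\le3\delta$.

(b) If $F\le G$ and $e=G(x)-F(x)$, then $c_G(v)-c_F(v)+\delta\le C\,\sigma(v)^2(e+\delta)^2/\delta^2$.

(c) $x+\frac\alpha2(S-S)\subseteq S$, where $\alpha=1/(16(d+1)^2)$.

Part (b) says that a slope of small scale is used with an inaccurate intercept only where the critic is already inaccurate. This saves a factor $\delta^{-1/2}$ over simply counting labels. Part (c) says that $x$ is central in its section, however elongated the section is.

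### 3.2 Upper and lower critic estimation

Points $x_1,\dots,x_K\in X$ now arrive one at a time, each followed by a target. The results of this subsection are deterministic.

**Upper critic.** In round $k$ we hold $G_k\in\mathcal C$, label $x_k$ under $G_k$, and receive a target $Y_k$. A *group* is the set of rounds with a given label. For a parameter $\beta\ge1$, let $G_k$ be the pointwise supremum of all $G\in\mathcal C$ that satisfy $G(0)\le1$ and

$$
G\Big(\frac1{|I|}\sum_{j\in I}x_j\Big)\le\frac1{|I|}\sum_{j\in I}Y_j+\frac{\beta}{\sqrt{|I|}} \tag{1}
$$

for every nonempty initial segment $I\subseteq[k-1]$ of a group. The supremum lies in $\mathcal C$, satisfies the same constraints, and is nonincreasing in $k$. Write

$$
e_k=G_k(x_k)-F(x_k),\qquad E=\sum_{k\le K}(e_k+\delta),\qquad \Sigma=\sum_{\text{groups }I}\sqrt{|I|}.
$$

**Theorem 1 (Error of the upper critic).** Suppose that $Y_k=F(x_k)+b_k+\xi_k$, where $b_k\ge0$ and $|\sum_{j\in I}\xi_j|\le\beta\sqrt{|I|}$ for every initial segment $I$ of a group. Then $F\le G_k$ for all $k$, and

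$$
E\le\sum_k b_k+3\delta K+7\beta\Sigma,\qquad \Sigma^2\le WE,\qquad W:=C\delta^{-(d+3)/2}\log(2/\delta).
$$

The target biases $b_k$ enter with coefficient exactly one, so the bound can be iterated over the horizon.

**Lower critic.** Fix $t=1/T$ for a positive integer $T$. We split each group into cells around centroids. A point is assigned to the oldest cell of its label that contains it. If there is none when $x_k$ arrives, then $x_k$ becomes the centroid of the new cell

$$
x_k+\frac{\alpha t}{6}(S-S),
$$

where $S$ is its current section. A cell never changes afterwards.

**Lemma 2 (Cells).** Suppose that $F\le G_k$ for all $k$. Each label has at most $N_0=Ct^{-d}\log(2/\delta)$ cells. For any $x,y$ in one cell,

$$
0\le\ell(x)-F(x)\le(1+t)\big(\ell(y)-F(y)\big). \tag{2}
$$

These cells play the role of Macbeath regions in polytope approximation (Arya et al., 2017). Extrapolating a convex function to bound it from below is familiar from bandit convex optimization (Agarwal et al., 2013).

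Split the visits to each cell into consecutive batches of sizes $m_1=T$ and $m_{r+1}=m_r+\lfloor m_r/T\rfloor$, as in Zhang et al. (2020). Each round now also supplies a target $Z_k$. For $x\in X$, find its label under $G_k$, its cell, and the last batch $I$ of that cell completed before round $k$. Set

$$
\underline F_k(x)=\ell(x)-(1+t)\Big[\frac1{|I|}\sum_{j\in I}\big(\ell(x_j)-Z_j\big)+\frac{\beta'}{\sqrt{|I|}}\Big], \tag{3}
$$

where $\beta'\ge1$. If there is no such cell or batch, set $\underline F_k(x)=-1$.

**Theorem 2 (Error of the lower critic).** In addition to the hypotheses of Theorem 1, suppose that $Z_k=F(x_k)-b_k'+\xi_k'$, where $b'_k\ge0$ and $|\sum_{j\in I}\xi'_j|\le\beta'\sqrt{|I|}$ for every completed batch. Then $\underline F_k\le F$ on $X$, and

$$
\sum_k\big(F-\underline F_k\big)(x_k)\le(1+3t)\sum_k b_k'+9tE+C\beta'\sqrt{N_0/t}\;\Sigma .
$$

The upper critic's error is multiplied by $t$. It can therefore be trained on raw Monte Carlo returns, whose bias is the regret incurred later in the episode.

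## 4 Learning and Policy Optimization

Put $\beta_0=\sqrt{2\log(4H^2K^3)}$. We keep separate critics for each step and combine them with optimistic Q-learning (Jin et al., 2018).

**Algorithm 1 (One-Sided Taylor Q-Learning).** In each episode:

1. At each step $h$, play an action $a_h$ that maximizes $\overline Q_h(s_h,\cdot)$ to within $\delta/H$. Record $\overline V_h=\overline Q_h(s_h,a_h)+\delta/H$, and set $\overline V_{H+1}=0$.
2. After the episode, give the critics of step $h$ the point $x_h(s_h,a_h)$ and the targets below.

| | Class $\mathcal F_+$ | Class $\mathcal F_-$ |
|---|---|---|
| $\overline Q_h$ at descriptor $x$ | $L(G(x)-\lvert x\rvert^2)+\zeta$ | $L(\lvert x\rvert^2-\underline F(x))+\zeta$ |
| Target $Y$ | $\lvert x\rvert^2+(r_h+\overline V_{h+1}+\zeta)/L$ | $\lvert x\rvert^2+(\zeta-\sum_{h'\ge h}r_{h'})/L$ |
| Target $Z$ | not used | $\lvert x\rvert^2-(r_h+\overline V_{h+1}+\zeta)/L$ |
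| Parameters | $\beta=\beta_0$ | $\beta=\beta_0\sqrt H,\ \beta'=\beta_0,\ T=100H$ |

**Theorem 3 (Regret).** Let Assumption 1 hold and put $\Lambda=\log(2HK/\delta)$. For every $\delta\in(0,1)$, Algorithm 1 satisfies

$$
\begin{aligned}
\mathrm{Reg}_K&\le C\big[H(\delta+\zeta)K+H^2\delta^{-(d+3)/2}\Lambda^2\big]&&\text{for }\mathcal F_+,\\
\mathrm{Reg}_K&\le C\big[(\delta+H\zeta)K+H^{d+3}\delta^{-(d+3)/2}\Lambda^3\big]&&\text{for }\mathcal F_-.
\end{aligned}
$$

Taking $\delta=c\varepsilon/H$ and $\delta=c\varepsilon$, respectively, gives

$$
K(\varepsilon;\mathcal F_+)=\widetilde O\big(H^{(d+7)/2}\varepsilon^{-(d+5)/2}\big),\qquad
K(\varepsilon;\mathcal F_-)=\widetilde O\big(H^{d+3}\varepsilon^{-(d+5)/2}\big).
$$

For fixed $H$ and $\zeta=0$, tuning $\delta$ gives regret $\widetilde O(K^{(d+3)/(d+5)})$. This improves on the Lipschitz rate $K^{(d+1)/(d+2)}$ for every $d\ge2$. The comparator is the global optimum, and no coverage or conditioning hypothesis is needed.

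## 5 Lower Bounds on Complexity

**Theorem 4 (Lower bounds).** Let $X$ be the unit ball and let $\varepsilon$ be small enough in terms of $d$.

(a) For all $d,H\ge1$,
$$K(\varepsilon;\mathcal F_+)\ge c\,\varepsilon^{-2}(H/\varepsilon)^{\frac{d+1}2-\frac1{d+2}}.$$

(b) For $d\ge2$ and $H$ large enough in terms of $d$,
$$K(\varepsilon;\mathcal F_-)\ge c\,(H/\log H)^{d-1}\varepsilon^{-(d+4)/2}.$$

(c) Under the conditions of (b),
$$K(\varepsilon;\mathcal F_++\mathcal F_-)\ge c\,(H/\log H)^{d-1}\varepsilon^{-(d+2)}.$$

Parts (b) and (c) use a single initial state.

All three classes have sup-norm metric entropy of order $\varepsilon^{-d/2}$ (Bronshtein, 1976), which suggests a complexity of $\varepsilon^{-2-d/2}$. Part (a) shows that online control can be strictly harder than this, and part (c) shows that the whole gain can be lost. Part (b), compared with Theorem 3, separates the two signs: the horizon costs $H^{d/2+O(1)}$ for one and $H^{d+O(1)}$ for the other.

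Parts (a) and (b) also hold for exactly convex and exactly concave critics in one more dimension. It suffices to append $|x|^2$ to the descriptor, which makes the quadratic correction linear, and to rescale descriptors and rewards by constants.

## 6 Conclusion and limitations

One side of Taylor's inequality is enough to halve the leading exponent of $1/\varepsilon$ in model-free RL. The exponents are not determined exactly. Gaps of $1/(d+2)$ and $1/2$ remain for $\varepsilon$, and gaps of at most $4$ remain for $H$. Theorem 4(a) uses changing initial states, so a fixed initial distribution might allow a slightly better rate.

Our guarantees are statistical. The constants grow rapidly with $d$, and we do not analyze the cost of computing labels or maximizing over actions. For jointly concave critics on convex action sets, it remains open whether the action dimension can be removed from the exponent of $\varepsilon$.

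## Appendix A. Understanding the One-Sided Regularity Assumption

The first two examples are classical. In both, $s_{h+1}=\Phi_h(s_h,a_h,w_h)$, where the disturbances $w_h$ are independent and have arbitrary laws, including point masses. We take $x=(s,a)$.

**Smooth dynamics.** Suppose that the action set does not depend on the state. Then $Q_h^*(s,a)$ is the supremum of the expected return over all rules that choose later actions as functions of past disturbances. If each of these returns has gradient and Hessian in $(s,a)$ bounded by $L$, then $Q_h^*\in\mathcal F_+$, because that class is closed under suprema. This is a second-order version of the expected reward regularity of Chikhi et al. (2026), with disturbance feedback in place of state feedback.

For instance, let $\Phi_h$ and the rewards have uniformly bounded first and second derivatives, with $\|D_s\Phi_h\|\le\lambda$ for some $\lambda\ge1$. The first two derivatives of the state after $m$ steps are $O(\lambda^m)$ and $O(m\lambda^{2m})$. If rewards are discounted by $\gamma$ with $\gamma\lambda^2<1$, then $L$ is independent of $H$ and of the noise level.

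**Convex stochastic control.** Let $\Phi_h$ be affine in $(s,a)$ for each $w$, the rewards concave, and the set of admissible pairs convex. Expectation and partial maximization preserve concavity, so every $Q_h^*$ is concave. It belongs to $\mathcal F_-$ whenever it is $L$-Lipschitz. This covers constrained linear systems with convex costs and random coefficients.

**Networked MDPs.** Take the model of Chikhi et al. (2026) with no global context and local rewards in $[0,1]$. Fix policies of radius $\kappa_\pi$ for all agents but $i$, and give agent $i$ the reward $(1-\gamma)\gamma^{h-1}r_i(s_i,a_i)$.

By backward induction, the optimal value of the current and next $m$ rewards depends only on $a_i$ and on states within distance $m(1+\kappa_\pi)$ of $i$. The remaining rewards total at most $\gamma^{m+1}$. Freezing the states beyond distance $\kappa$ therefore changes $Q_h^*$ by at most $\zeta=\gamma^{(\kappa+1)/(1+\kappa_\pi)}$, and it preserves semiconvexity and semiconcavity. When $Q^*$ has either property, Theorem 3 applies to this best-response problem with $d$ equal to the number of local coordinates, whatever the size of the network.

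## Appendix B. Proofs of the Main-Text Results

We write $B(y,r)$ for a closed Euclidean ball. We use the Minkowski–Radon inclusion: a convex body $P_0\subset\mathbb R^d$ with center of mass $0$ satisfies $-P_0\subseteq dP_0$ (Bonnesen & Fenchel, 1934).

### B.1 Labels

**Proof of Lemma 1.** By definition,

$$
\Gamma(p)=\max_u\,[G(x)+\langle p,u\rangle-G(x+u)]. \tag{4}
$$

Fix $p_0\in\partial G(x)$. Strong convexity gives $\Gamma(p)\le\frac12|p-p_0|^2$. Since $|x|\le1$,

$$
G(x+u)\le G(x)+3|u|+\tfrac12|u|^2, \tag{5}
$$

which gives $\Gamma(p)\ge\frac12(|p|-3)_+^2$. Hence $B(p_0,\sqrt{2\delta})\subseteq P\subseteq B(0,5)$, and

$$
(d+1)P_0\supseteq P_0-P_0\supseteq B(0,2\sqrt{2\delta}).
$$

Rounding to the lattice moves a point by at most $\sqrt d\,\omega/2$, and so by a vector of $\frac14P_0$. Every point of $z+\frac14P_0$ therefore rounds to a point of $z+\frac12P_0$. In particular, the label exists and $v\in P$.

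*(a)* We have $\ell(x)-G(x)=2\delta+(i\delta-c_G(v))-\Gamma(v)$. Both $i\delta-c_G(v)$ and $\Gamma(v)$ lie in $[0,\delta]$.

*(b)* Write $\sigma=\sigma(v)$. Suppose that some coordinate projection of $z+\frac14P_0$ has length at least $2\sigma$. Then $2\sigma\le10/4<4$, and the projection contains a multiple of $2\sigma$. Rounding a point with that coordinate produces an admissible lattice point of scale at least $2\sigma$, a contradiction. Thus $\operatorname{diam}P\le8\sqrt d\,\sigma$.

Take $w\in\partial F(x)$. Since $c_G(w)\ge c_F(w)=F(x)-\langle w,x\rangle$, we have $\Gamma(w)\le e$. By convexity, $p_0+\frac{\delta}{e+\delta}(w-p_0)\in P$. It follows that

$$
|v-w|\le|v-p_0|+|p_0-w|\le16\sqrt d\,\sigma\,(e+\delta)/\delta .
$$

Strong convexity gives $c_F(v)\ge F(x)-\langle v,x\rangle-\frac12|v-w|^2$, while $c_G(v)\le G(x)-\langle v,x\rangle$. Therefore

$$
c_G(v)-c_F(v)+\delta\le e+\delta+\tfrac12|v-w|^2 .
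$$

The claim follows from $e+\delta\le(e+\delta)^2/\delta$ and $\delta\le(d+1)^4\sigma^2$.

*(c)* We first show that $v$ is central in $P$. For $p\in P$, put $p^*=v-(p-v)/(2d+1)$. Then

$$
p^*-z=\frac{2d+2}{2d+1}(v-z)-\frac{p-z}{2d+1}\in\frac{d+1}{2d+1}P_0+\frac d{2d+1}P_0=P_0,
$$

so $p^*\in P$. Writing $v$ as a convex combination of $p_0$ and $p_0^*$ gives

$$
\Gamma(v)\le\delta-\frac{\delta}{2d+2}. \tag{6}
$$

Let $\psi(u)=G(x+u)-G(x)-\langle v,u\rangle$. By (a),
$$\{\psi\le\delta\}\subseteq S-x\subseteq\{\psi\le3\delta\}.$$
Fix $u\in S-x$. Equation (4) gives $\langle p-v,u\rangle\le\Gamma(p)+\psi(u)\le4\delta$ for all $p\in P$. Applying this to $p^*$ yields

$$
\langle v-p,u\rangle\le4(2d+1)\delta\qquad(p\in P). \tag{7}
$$

Suppose that $\psi(-\alpha u)>\delta$, and take $p'\in\partial G(x-\alpha u)$. The maximum in (4) for $p'$ is attained at $-\alpha u$, so

$$
A:=\alpha\langle v-p',u\rangle=\Gamma(p')+\psi(-\alpha u)>\Gamma(p')+\delta .
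$$

Put $\eta=\delta/((2d+2)A)<1$ and $p=v+\eta(p'-v)$. By (6), $\Gamma(p)\le\Gamma(v)+\eta A\le\delta$, so $p\in P$. But $\langle v-p,u\rangle=\eta A/\alpha=8(d+1)\delta$, contradicting (7).

Hence $-\alpha(S-x)\subseteq S-x$. The set $S-x$ is convex and contains $0$, so $\frac\alpha2(u-u')\in S-x$ for all $u,u'\in S-x$. ∎

### B.2 The upper critic

**Proof of Theorem 1.** By Jensen's inequality, $F$ satisfies every constraint (1). It also satisfies $F(0)\le1$, so $F\le G_k$. This uses the hypotheses only for rounds before $k$. Since $G_k(x)\le1+2|x|+\frac12|x|^2$, we have $0\le e_k\le5$.

*Step 1: the error in one group.* Fix a group with label $(v,i)$ and $n$ rounds. Let $k$ be its last round and $I$ the set of its other rounds. If $I$ is nonempty, its constraint is in force in round $k$, so

$$
(i-1)\delta<c_{G_k}(v)\le\frac1{|I|}\sum_{j\in I}\big(Y_j-\langle v,x_j\rangle\big)+\frac\beta{\sqrt{|I|}}.
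$$

Lemma 1(a) gives $G_j(x_j)\le\langle v,x_j\rangle+(i+1)\delta$ for $j\in I$. Combining the two inequalities,

$$
\sum_{j\in I}e_j\le\sum_{j\in I}b_j+2\delta|I|+2\beta\sqrt{|I|}.
$$

The last round adds at most $5\le5\beta\sqrt n$. Summing over groups and adding $\delta K$ proves the bound on $E$.

*Step 2: a weighted count of groups.* For a label that occurs, put $j=i-\lceil c_F(v)/\delta\rceil$. We have $c_F(v)\le c_{G_k}(v)\le1$ and $c_F(v)\ge-1-\frac12(|v|+2)^2\ge-26$. Thus $0\le j\le28/\delta$.

In every round of this group,
$$c_{G_k}(v)-c_F(v)+\delta\ge\max\{1,j\}\,\delta .$$
Let $m(v,i)$ be the minimum of $e_k+\delta$ over the group. Lemma 1(b) gives

$$
\frac1{m(v,i)}\le\frac{C\sigma(v)}{\delta^{3/2}\sqrt{j+1}},\qquad\text{hence}\qquad
\sum_{(v,i)}\frac1{m(v,i)}\le\frac C{\delta^2}\sum_{v\in\omega\mathbb Z^d,\ |v|\le5}\sigma(v).
$$

At most $d(10/\sigma+1)(10/\omega+1)^{d-1}$ of these lattice points have scale $\sigma$, and there are at most $C\log(2/\delta)$ scales. The last sum is therefore at most $C\delta^{-(d-1)/2}\log(2/\delta)$, so $\sum1/m(v,i)\le W$. With $n(v,i)$ the size of the group, Cauchy–Schwarz gives

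$$
\Sigma^2\le\Big(\sum_{(v,i)}\frac1{m(v,i)}\Big)\Big(\sum_{(v,i)} n(v,i)\,m(v,i)\Big)\le WE. \qquad∎
$$

### B.3 The lower critic

**Proof of Lemma 2.** Let a cell have centroid $\mu$ and section $S$ at its creation. The function $J=\ell-F$ is concave, and it is nonnegative on $S$. By Lemma 1(c), the cell lies in $S$. For $x,y$ in the cell, the point $y'=y+(y-x)/t$ satisfies

$$
y'\in\mu+\frac{\alpha t}6\Big(1+\frac2t\Big)(S-S)\subseteq\mu+\frac\alpha2(S-S)\subseteq S .
$$

Since $y=(x+ty')/(1+t)$, concavity gives $J(y)\ge J(x)/(1+t)$. This is (2).

Now list the centroids $\mu_1,\mu_2,\dots$ of one label, with their sections $S_j$, and put $U_j=S_j-S_j$ and $\lambda=\alpha t/6$. The sections increase, because $\ell$ is fixed and $G_k$ decreases. By construction, $\mu_{j'}-\mu_j\notin\lambda U_j$ for $j<j'$.

Consider a run $j_0\le j\le j_1$ with $\operatorname{vol}U_{j_1}\le2\operatorname{vol}U_{j_0}$. The sets $\mu_j+\frac\lambda2U_{j_0}$ are disjoint and lie in $\mu_{j_1}+2U_{j_1}$. The run therefore has at most $2(4/\lambda)^d$ members.

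By (5), Lemma 1(a) and $|v|\le5$, each $S_j$ contains $B(\mu_j,\delta/9)$. By strong convexity it lies in a ball of radius $\sqrt{6\delta}$. The volume of $U_j$ can thus double at most $C\log(2/\delta)$ times, which bounds the number of runs needed. ∎

**Proof of Theorem 2.** The bracket in (3) is at least the average of $J(x_j)$ over $I$. By (2), this is at least $J(x)/(1+t)$, so $\underline F_k(x)\le F(x)$. Again, only earlier rounds are used.

Put $J_k=\ell(x_k)-F(x_k)$. Lemma 1(a) gives $0\le J_k\le e_k+3\delta\le8$, and hence $\sum_kJ_k\le3E$. A round that uses a batch $I$ satisfies

$$
(F-\underline F_k)(x_k)\le(1+t)\Big[\frac1{|I|}\sum_{j\in I}(J_j+b_j')+\frac{2\beta'}{\sqrt{|I|}}\Big]-J_k .
$$

Any other round satisfies $(F-\underline F_k)(x_k)\le3\le11-J_k$.

Batch $r$ is used only by the rounds of batch $r+1$, and $m_{r+1}\le(1+t)m_r$. The terms involving $J$ and $b'$ therefore sum to at most

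$$
(1+t)^2\sum_k(J_k+b_k')-\sum_kJ_k\le(1+3t)\sum_kb_k'+9tE .
$$

For the other terms, consider a cell with $n$ visits. At most $\min\{n,T\}\le\sqrt{nT}$ of them use no batch. Since $m_r\le2T(m_{r+1}-m_r)$,

$$
m_1+\dots+m_{r+1}\le2Tm_{r+2}\le8Tm_r .
$$

So if the $j$-th visit uses a batch, that batch has size at least $j/(8T)$. The cell contributes at most $C\beta'\sqrt{nT}$. By Lemma 2 and Cauchy–Schwarz within each group, $\sum_{\text{cells}}\sqrt n\le\sqrt{N_0}\,\Sigma$. ∎

### B.4 Regret

**Proof of Theorem 3.** Define the action gaps and the noise by

$$
g_h^k=V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)\ge0,\qquad
\nu_h^k=r_h^k+V_{h+1}^*(s_{h+1}^k)-Q_h^*(s_h^k,a_h^k).
$$

Each $\nu_h^k$ has conditional mean zero and conditional range of length at most $2$. Telescoping gives

$$
Q_h^*(s_h^k,a_h^k)-\sum_{h'\ge h}r_{h'}^k=\sum_{h'>h}g_{h'}^k-\sum_{h'\ge h}\nu_{h'}^k . \tag{8}
$$

With $D_h=\sum_kg_h^k$ and $D=\sum_hD_h$, it follows that $\mathrm{Reg}_K=\mathbb ED$.

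*Step 1: concentration.* At each step $h$, number the groups in order of creation, and likewise the batches. Fix $m,n\le K$. Whether episode $k$ is among the first $n$ members of the $m$-th group or batch is known once $a_h^k$ has been chosen.

The Azuma–Hoeffding inequality with predictable coefficients shows that the sum of $\nu_h^k$ over these episodes exceeds $\beta_0\sqrt n$ in absolute value with probability at most $2e^{-\beta_0^2/2}$. For the groups in the case $\mathcal F_-$, apply it instead to $\sum_{h'\ge h}\nu_{h'}^k$, with threshold $\beta_0\sqrt{Hn}$.

There are at most $2HK^2$ such events, with total probability at most $1/(HK)$. As $D\le HK$, they contribute at most $1$ to the regret. Assume from now on that none occurs.

*Step 2: optimism.* Omitting arguments, the targets have the forms required in Theorems 1 and 2, as follows.

- For $\mathcal F_+$, take $L\xi=\nu_h$ and $Lb=(\overline V_{h+1}-V_{h+1}^*)+(Q_h^*+\zeta-f_h)$.
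- For $\mathcal F_-$, take $L\xi'=-\nu_h$ and $Lb'=(\overline V_{h+1}-V_{h+1}^*)+(Q_h^*+\zeta-f_h)$. By (8), also take $L\xi=-\sum_{h'\ge h}\nu_{h'}$ and $Lb=\sum_{h'>h}g_{h'}+(f_h+\zeta-Q_h^*)$.

The last parenthesis in each bias lies in $[0,2\zeta]$. Suppose that all biases before episode $k$ are nonnegative. Then the critics of episode $k$ are valid, so $\overline Q_h\ge Q_h^*$ on reachable pairs and $\overline V_h^k\ge V_h^*(s_h^k)$. The biases of episode $k$ are then nonnegative too. By induction, the theorems apply at every step.

Put $O_h=\sum_k(\overline V_h^k-V_h^*(s_h^k))\ge0$, so that $O_{H+1}=0$. Let $E_h$ be the quantity $E$ at step $h$.

*Step 3: the semiconvex case.* By the definitions of $\overline Q_h$ and $\overline V_h$,
$$O_h+D_h\le LE_h+(2\zeta+\delta/H)K.$$
Theorem 1 gives

$$
LE_h\le O_{h+1}+C(\zeta+\delta)K+7L\beta_0\sqrt{WE_h}.
$$

The last term is at most $LE_h/(H+1)+CH\beta_0^2W$. Consequently,

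$$
O_h+D_h\le(1+1/H)\,O_{h+1}+C\big[(\zeta+\delta)K+H\beta_0^2W\big].
$$

Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. The $O_h$ telescope, leaving
$$D\le C\big[H(\zeta+\delta)K+H^2\beta_0^2W\big].$$

*Step 4: the semiconcave case.* Now $L\sum_kb_k\le D+2\zeta K$ at every step. Theorem 1, with $7\beta\sqrt{WE_h}\le E_h/2+C\beta^2W$, gives

$$
LE_h\le2D+C\big[(\zeta+\delta)K+H\beta_0^2W\big]. \tag{9}
$$

Theorem 2 and $\Sigma^2\le WE_h$ give

$$
\begin{aligned}
O_h+D_h&\le(1+3t)O_{h+1}+9tLE_h+C\beta_0\sqrt{N_0WE_h/t}+C(\zeta+\delta/H)K\\
&\le(1+3t)O_{h+1}+10tLE_h+C\beta_0^2N_0W/t^2+C(\zeta+\delta/H)K .
\end{aligned}
$$

Multiply by $(1+3t)^{h-1}\in[1,2]$, sum over $h$, and insert (9). Since $t=1/(100H)$,

$$
D\le\tfrac25D+C\big[(\delta+H\zeta)K+H^3\beta_0^2N_0W\big].
$$

Rearranging and substituting $\beta_0$, $N_0$ and $W$ proves both bounds. ∎

### B.5 Lower bounds

We use the following form of the testing argument of Auer et al. (2002).

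**Lemma B.1.** Consider a null environment and $M\ge40$ alternatives $\theta$. Suppose that during $n$ episodes they differ only in one Bernoulli observation per episode. Its mean is $\frac12$ under the null and $\frac12+\Delta\lambda_\theta$ under $\theta$, where $\Delta\le\frac18$ and $\lambda_\theta\in[0,2]$ is determined by the preceding history. Let $N_\theta$ count the episodes with $\lambda_\theta>0$. If $\sum_\theta\mathbb E_0N_\theta\le2n$ and $n\le M/(6400\Delta^2)$, then $\frac1M\sum_\theta\mathbb E_\theta N_\theta\le n/10$.

*Proof.* The chain rule bounds the relative entropy from the null to $\theta$ by $16\Delta^2\mathbb E_0N_\theta$. By the inequalities of Pinsker and Jensen,

$$
\frac1M\sum_\theta\mathbb E_\theta N_\theta\le\frac{2n}M+4n\Delta\sqrt{n/M}\le\frac n{10}. \qquad∎
$$

**Proof of Theorem 4(a).** We sweep the available descriptors outward on many small spheres, and hide a kink just beyond the region seen so far.

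*Construction.* Put $\Delta=2\varepsilon$ and $\eta=\Delta/H$. For a small constant $c_0=c_0(d)$, let $m$ be the largest integer for which $\tau=c_0m^{-1/d}$ satisfies $\tau^2/m\ge\eta$. Then $m\ge c\,\eta^{-d/(d+2)}$. Choose $2m$ centers in $B(0,\frac12)$ at mutual distance at least $10\tau$. Choose an $m^{-1/2}$-separated set $\Omega$ of unit vectors with $|\Omega|\ge cm^{(d-1)/2}$. Put $R_j=\tau(1+j/m)$ for $j\in[m]$.

Split the episodes into $m$ phases of nearly equal length. At step $h$ of phase $j$, the actions are the pairs $(z,u)$, where $u\in\Omega$ and $z$ is a center other than $z_{h1},\dots,z_{h,j-1}$. The descriptor is $z+R_ju$. A good action $(z_{hj},u_{hj})$ is drawn uniformly from these, independently across steps.

The state records $j$ and the good actions of earlier phases, and it does not change during an episode. The reward is $1/H$ times a Bernoulli variable. Its mean is $\frac12+\Delta$ for the good action and $\frac12$ otherwise. Hence $Q_h^*=q_h+\eta\mathbf 1\{\text{good}\}$ for a constant $q_h\le\frac12+\Delta$.

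*Regularity.* Define

$$
\psi_{hj}(x)=\eta+\tfrac12\big[(3\tau-R_j)^2-|x-z_{hj}-3\tau u_{hj}|^2\big],\qquad
f_h=q_h+\max\{0,\psi_{h1},\dots,\psi_{hm}\}.
$$

Each $\psi_{hj}$ has Hessian $-I$ and is positive only on a ball of radius less than $3\tau$. So $f_h\in\mathcal F_+$ when $c_0$ is small. This ball lies within $6\tau$ of $z_{hj}$ and contains no descriptor of another center.

The center $z_{hj}$ is available only in phases $j'\le j$. For these phases,

$$
|R_{j'}u-3\tau u_{hj}|^2=(3\tau-R_{j'})^2+3\tau R_{j'}|u-u_{hj}|^2 .
$$

This exceeds $(3\tau-R_j)^2$ by at least $2\tau^2/m\ge2\eta$, unless $(j',u)=(j,u_{hj})$. Thus $\psi_{hj}$ equals $\eta$ at its good action and is nonpositive at every other reachable descriptor of step $h$. Assumption 1 holds with $\zeta=0$.

*Regret.* Fix $(h,j)$. Condition on the good actions of earlier phases and on those of the other steps in phase $j$. The remaining good action is uniform over at least $m|\Omega|$ choices.

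If $K\le cm^2|\Omega|/\varepsilon^2$, Lemma B.1 shows that it is played in at most a tenth of the phase, on average. Summing over steps and phases, the average regret over instances is at least $0.9H\eta K>\varepsilon K$. Finally,

$$
m^2|\Omega|\ge c\,(H/\varepsilon)^{\frac{d(d+3)}{2(d+2)}},\qquad \frac{d(d+3)}{2(d+2)}=\frac{d+1}2-\frac1{d+2}. \qquad∎
$$

**Proof of Theorem 4(b) and (c).** We adapt the leaking complete graph of Wang et al. (2021), replacing nearly orthogonal vectors by a fine grid.

*Construction.* Put
$$\Delta=7\varepsilon,\qquad n=\Big\lfloor \frac{H-2}{d\log H}\Big\rfloor\ge2,\qquad \mathcal Y=\{1/n,2/n,\dots,1\}^{d-1}.$$
For a small $\tau$ specified below, choose at least $c\tau^{-d}$ centers in $B(0,\frac18)$ at mutual distance at least $4d\tau$. The hidden parameter $\theta=(z^*,y^*)$ consists of a center and a grid point, so it takes $M\ge c\tau^{-d}n^{d-1}$ values.

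The first action chooses a center $z$ and a point $y'\in\mathcal Y$, and has length $\rho=1$. At a later state $(z,y)$, an action chooses $y'\in\mathcal Y\setminus\{y\}$ and has length $\rho=|y-y'|\ge1/n$. The descriptor is $z+\tau(y',\rho)$, and $|(y',\rho)|\le d$. Define

$$
g_\theta=\mathbf 1\{z=z^*\}\,e^{-\rho-|y'-y^*|}.
$$

At a step $h<H$, with probability $e^{-\rho}$ the state moves to $(z,y')$ and the reward is zero. Otherwise the process enters an absorbing state and pays one Bernoulli reward of mean $\frac12+\Delta\lambda_\theta$, where

$$
\lambda_\theta=\mathbf 1\{(z,y')=\theta\}\,\frac{e^{-\rho}(1-e^{-2/n})}{1-e^{-\rho}}\le2 .
$$

At step $H$ a surviving process always pays, with $\lambda_\theta=g_\theta$. The absorbing state has value zero, and its descriptor is a unit vector.

*The optimal critic.* We claim that $Q_h^*=\frac12+\Delta g_\theta$ outside the absorbing state. This holds at $h=H$. Suppose that it holds at $h+1$. By the triangle inequality, the quantity $(V_{h+1}^*(z,y')-\frac12)/\Delta$ equals:

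- $0$, if $z\ne z^*$;
- $e^{-|y'-y^*|}$, if $z=z^*$ and $y'\ne y^*$;
- $e^{-2/n}$, if $(z,y')=\theta$, since staying in place is not allowed.

The Bellman equation gives the claim at $h$ in the first two cases. In the third, the term $(1-e^{-\rho})\lambda_\theta$ supplies exactly the missing amount $e^{-\rho}(1-e^{-2/n})$. In particular, $V_1^*=\frac12+\Delta/e$.

*Regret.* An episode absorbed before step $H$ has $\lambda_\theta>0$ for one value of $\theta$. An episode survives to step $H$ with probability at most $e^{-(H-2)/n}\le H^{-d}$, and it then has $\lambda_\theta>0$ for $n^{d-1}$ values. Hence $\sum_\theta\mathbb E_0N_\theta\le2K$. For $K\le M/(6400\Delta^2)$, Lemma B.1 bounds the average regret below by

$$
\Delta K(1/e-1/5)>\varepsilon K .
$$

It remains to choose $\tau$ as small as each class permits.

*Regularity.* Fix a smooth $\chi\ge0$ that equals $1$ on $B(0,d)$ and vanishes outside $B(0,2d)$. Write $(y,\rho)=(x-z^*)/\tau$. For $u\in\mathbb R^{d-1}$ with $|u|\le1$, put

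$$
\varphi_u(x)=\tfrac12+\Delta\,\chi(y,\rho)\,e^{-\rho-\langle u,\,y-y^*\rangle},\qquad
f=\min\Big\{1-|x|,\ \min_{|u|\le1}\varphi_u\Big\}.
$$

For small $\varepsilon$ and $\tau$, the function $f$ takes values in $[0,1]$ and agrees with $Q_h^*$ at every descriptor. Uniformly in $u$, we have $|\nabla\varphi_u|\le C\Delta/\tau$ and $\|\nabla^2\varphi_u\|\le C\Delta/\tau^2$.

For (b), take $\tau=C'\sqrt\Delta$ with $C'$ large. Then $f$ is an infimum of $1$-Lipschitz functions, each of which becomes concave after subtracting $\frac12|x|^2$. So $f\in\mathcal F_-$.

For (c), take $\tau=C'\Delta$ with $C'$ large, so that $f$ is still $1$-Lipschitz. Put
$$f_+=\tfrac12\sqrt{\tau^2+|x-z^*|^2}.$$
This function is convex, $\frac12$-Lipschitz and $[0,1]$-valued on $X$. Its Hessian is at least $(c/\tau)I$ on $B(z^*,2d\tau)$, and outside that ball every $\varphi_u$ is constant. Therefore each $\varphi_u-f_+$ is concave, as is $1-|x|-f_+$. Thus $f-f_+$ is concave and belongs to $\mathcal F_-$, while $f_+\in\mathcal F_+$.

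Substituting these two values of $\tau$ into $M/(6400\Delta^2)$ proves (b) and (c). ∎
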